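\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\m}{\mathbf m}
\newcommand{\dd}{\mathrm d}

\title{Noisy Flows on Curved Space: A Counterexample\\ and a Short Proof of the Corrected Decay Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flows of the maximum mean discrepancy can stall away from their target, and noise is a common remedy. The main convergence result of Hua, Nguyen, Le, Blanchet and Nguyen asserts that, under a condition on the noise level, a noisy Euler scheme on the feature-Gaussian manifold decreases the loss exponentially. We show that this statement is false, so it has no proof at full strength. The loss can stay bounded away from zero while the hypotheses hold at every step. We then give a three-step proof of a corrected statement for the same scheme, kernels and noise condition. It retains the claimed exponential term with its exact constants, and adds a remainder that cannot be dropped. Without noise the remainder vanishes, and we recover the original guarantees for the noiseless scheme.
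\end{abstract}

\section{Introduction}

One way to enlarge a small labeled dataset is to transport a larger one towards it \cite{AF}. Hua et al.~\cite{Hua} encode each label by a Gaussian distribution, so that a dataset becomes a distribution on a curved space $\Z$. They move this distribution by gradient descent on $\F=\frac12\mathrm{MMD}^2$, where MMD is the maximum mean discrepancy to the target. Since descent may stall, they perturb the particles before each step.

Their main convergence result is \cite[Proposition~8]{Hua}.\footnote{Numbering refers to the arXiv version of February 2023.} Let $\rho^\tau$ be the iterates, $s_\tau$ the step sizes, $\beta_\tau$ the noise levels, and $D_\tau$ the mean squared gradient at the perturbed particles. For a Lipschitz-gradient kernel with constant $L$, the proposition says that if
\begin{equation}\label{hyp}
\lambda\beta_\tau^2\,\F[\rho^\tau]\le D_\tau
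\end{equation}
holds along the iteration for some constant $\lambda>0$, then
\begin{equation}\label{claim}
\F[\rho^{\tau+1}]\le \F[\rho^0]\exp\Big(-\lambda\sum_{i=0}^\tau s_i(1-2Ls_i)\beta_i^2\Big).
\end{equation}
This cannot hold in general. Suppose that the target is a point mass and that we start there. Both sides of \eqref{hyp} vanish at $\tau=0$, so \eqref{claim} gives $\F[\rho^1]=0$. But the gradient is identically zero, and $\rho^1$ is just the target blurred by noise. We therefore determine what must be added to \eqref{claim}, and give a short proof of the resulting estimate.

The closest earlier result is the Euclidean one of Arbel et al.~\cite[Proposition~8]{Arbel}. There, noise changes only the point at which the gradient is evaluated, and the constant in the noise condition is dictated by the kernel. Those authors also observe that their scheme differs from adding a diffusion, which would change the minimizer. Later Euclidean work treats finitely many particles \cite{Chen}, or replaces noise by a varying kernel lengthscale \cite{Kang}. Flows of labeled data are developed further in \cite{Bonet}. Our counterexamples do not concern these results, and we know of no earlier correction of \eqref{claim}. Table~\ref{tab} compares the statements.

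\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Space & Noise enters & Constant $\lambda$ & Conclusion\\
\midrule
\cite[Prop.~8]{Arbel} & flat & gradient & set by the kernel & exponential bound\\
\cite[Prop.~8]{Hua} & $\Z$ & position & arbitrary & \eqref{claim}, which is false\\
Theorem~\ref{main} & $\Z$ & position & arbitrary & \eqref{claim} with a remainder\\
Proposition~\ref{probe} & $\Z$ & gradient & above a threshold & exponential bound\\
\bottomrule
\end{tabular}
\caption{Decay estimates for noisy MMD descent. The first and last rows require additional smoothness of the kernel.}\label{tab}
\end{table}

Our proof measures the perturbation by a single number: the uniform distance between the kernel mean embeddings before and after it. This number bounds the change in the loss. By the classical argument of Landau \cite{Landau}, it also bounds the change in the gradient. What remains is a noiseless descent step. The argument needs no expansion in the noise variables, no derivative along a curve of measures, and no curvature estimate.

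\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:false} we disprove \eqref{claim} and the convergence deduced from it. The examples cover a characteristic kernel, and also a noise schedule of the form recommended in \cite{Hua}.
\item In Section~\ref{sec:true} we give the corrected estimate. It contains the discrete noiseless results of \cite{Hua}, and its remainder cannot be divided by $4$.
\item In Section~\ref{sec:probe} we show that the scheme of \cite{Arbel} does extend to $\Z$, with no remainder.
\end{itemize}

\paragraph{Notations.}
The symmetric and the positive definite $n\times n$ matrices form $\mathbb S^n$ and $\mathbb S^n_{++}$. For tangent vectors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to the Riemannian metric at the base point. The Riemannian gradient is $\nabla$, and $\nabla^1,\nabla^2$ act on the two arguments of a kernel. The image of a distribution $\nu$ under a map $T$ is $T_\#\nu$.

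The proofs are collected in Appendix~\ref{app}. None of them invokes a result of \cite{Hua}.

\section{Riemannian Geometry of $\Z$ and Lipschitz-Gradient Kernels}\label{sec:geom}

Let $\Z=\R^m\times\R^n\times\mathbb S^n_{++}$. A tangent vector at $z=(x,\mu,\Sigma)$ is a triple $v=(v_1,v_2,v_3)\in\R^m\times\R^n\times\mathbb S^n$. If $H\in\mathbb S^n$ solves $H\Sigma+\Sigma H=v_3$, then
\begin{equation}\label{exp}
|v|^2=\|v_1\|_2^2+\|v_2\|_2^2+\mathrm{tr}(H\Sigma H),\qquad
\exp_zv=\big(x+v_1,\ \mu+v_2,\ (I+H)\Sigma(I+H)\big).
\end{equation}
The associated distance $d$ is the product of the Euclidean distance in $x$ and the $2$-Wasserstein distance between the Gaussians $\mathcal N(\mu,\Sigma)$ \cite{Takatsu,Malago}.

The curve $t\mapsto\exp_z(tv)$, $0\le t\le1$, is a geodesic in $\Z$ when $I+H\succ0$. Gaussian noise leaves this range with positive probability, so the noisy scheme needs formula \eqref{exp} whenever $I+H$ is invertible. We call such $v$ \emph{admissible}. Admissible vectors form an open set of full Lebesgue measure. As is implicit in \cite{Hua}, we consider only schemes whose steps are almost surely admissible, so that the iterates stay in $\Z$.

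\begin{definition}[Lipschitz-gradient kernel]\label{def}
A differentiable positive definite kernel $k$ on $\Z$ is Lipschitz-gradient with constant $L>0$ if
\begin{equation}\label{LG}
\big|k(\exp_zu,\exp_wv)-k(z,w)-\langle\nabla^1k(z,w),u\rangle-\langle\nabla^2k(z,w),v\rangle\big|\le L\big(|u|^2+|v|^2\big)
\end{equation}
for all $z,w$ and all admissible $u,v$. When $z=w$, we require this only for $v=u$ and $v=0$.
\end{definition}

In \cite{Hua}, the vectors $u,v$ are small nonnegative multiples of the values at $z,w$ of an arbitrary bounded vector field. Since the field can be rescaled, that definition implies Definition~\ref{def}. The kernels in our counterexamples satisfy \eqref{LG} with no restriction at $z=w$, and hence meet both definitions.

Let $\HH$ be the reproducing kernel Hilbert space of $k$, and fix a target distribution $\varrho$. Following \cite{Gretton}, put
\[
\m_\nu=\int k(\cdot,w)\,\nu(\dd w),\qquad f_\nu=\m_\nu-\m_\varrho,\qquad \F[\nu]=\tfrac12\|f_\nu\|_\HH^2 .
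\]
Then $\langle\varphi,\m_\nu\rangle_\HH=\int\varphi\,\dd\nu$ for $\varphi\in\HH$. The kernel is \emph{characteristic} if $\nu\mapsto\m_\nu$ is injective.

Throughout, $k$ is Lipschitz-gradient with constant $L$. Distributions are assumed to have finite second moments, unless $k$ is bounded, in which case no moment condition is needed. Integrating the case $v=0$ of \eqref{LG} over $w$ gives
\begin{equation}\label{one}
\big|\m_\nu(\exp_zu)-\m_\nu(z)-\langle\nabla\m_\nu(z),u\rangle\big|\le L|u|^2 .
\end{equation}
The next lemma is the usual descent inequality. Its proof is the expansion behind \cite[Proposition~14]{Hua}, written for an arbitrary displacement.

\begin{lemma}[Descent inequality]\label{descent}
Let $X\sim\nu$, and let $V$ be an admissible random tangent vector at $X$ with $\E|V|^2<\infty$. Suppose that $V$ is a function of $X$, or that $k$ is $C^1$. Then
\[
\F[\mathrm{Law}(\exp_XV)]\le\F[\nu]+\E\langle\nabla f_\nu(X),V\rangle+2L\,\E|V|^2 .
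\]
\end{lemma}

\section{Noisy Euler Schemes for Maximum Mean Discrepancy}\label{sec:schemes}

Let $U\in\R^m\times\R^n\times\mathbb S^n$ have independent standard Gaussian coordinates, counting only the upper triangle of the matrix. Take $X\sim\rho^\tau$ independent of $U$. For $s_\tau>0$ and $\beta_\tau\ge0$, the scheme of \cite{Hua} is
\begin{equation}\label{scheme}
\boxed{\ \nu^\tau=\mathrm{Law}\big(\exp_X(\beta_\tau U)\big),\qquad \Phi^\tau=-\nabla f_{\rho^\tau},\qquad \rho^{\tau+1}=\exp(s_\tau\Phi^\tau)_\#\nu^\tau.\ }
\end{equation}
Here $\exp(s\Phi)$ is the map $z\mapsto\exp_z(s\Phi(z))$. The right-hand side of \eqref{hyp} is $D_\tau=\int|\Phi^\tau|^2\,\dd\nu^\tau$.

\subsection{Failure of the Claimed Decay}\label{sec:false}

The defect in \eqref{claim} persists for all large times, and does not depend on starting at the target. Write $\xi(z)$ for the first coordinate of $x$. Let $\varrho$ be the point mass at $(0,0,I)$, and let $\rho^0$ be uniform on the two points obtained from $(0,0,I)$ by setting $\xi=\pm\pi/2$.

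\begin{proposition}[Counterexamples]\label{counter}
Run \eqref{scheme} with this source and target.
\begin{enumerate}
\item[i)] The kernel $k(z,w)=\cos(\xi(z)-\xi(w))$ is Lipschitz-gradient with $L=1$. For every schedule with $s_\tau\le\frac14$ and $s_\tau\le\beta_\tau^2\le1$, condition \eqref{hyp} holds at all steps with $\lambda=\frac12$. Yet $\F[\rho^\tau]\ge\frac1{512}$ for all $\tau$.
\item[ii)] There is a bounded characteristic Lipschitz-gradient kernel with $L=2$ for which, with $s_\tau=\frac18$ and $\beta_\tau=1$, condition \eqref{hyp} holds at all steps with a fixed $\lambda>0$. Again $\F[\rho^\tau]\ge\frac1{512}$ for all $\tau$.
\end{enumerate}
\end{proposition}

In i) we may take $s_\tau=\beta_\tau^2=\max\{16,\tau\}^{-1/2}$. The noise then tends to zero, and for $\tau\ge16$ it follows the rule $\beta_\tau=(\tau s_\tau)^{-1/2}$ suggested in \cite{Hua}. For this schedule, and also in ii), the right-hand side of \eqref{claim} tends to zero. Example i) involves only one flat coordinate, so it is unaffected by any convention about the covariance.

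The faulty step in \cite{Hua} is an application of \eqref{LG}. Let $\tilde z,\tilde w$ be the perturbations of $z,w$. In that step the kernel is subtracted at $(z,w)$, the gradients are taken at $(\tilde z,w)$ and $(z,\tilde w)$, and the displacements start from $(\tilde z,\tilde w)$. Inequality \eqref{LG} requires a single base point for all of these.

\subsection{Corrected Decay Estimate}\label{sec:true}

We measure the perturbation at step $\tau$ by
\[
\eta_\tau=\sup_{z\in\Z}\big|\m_{\nu^\tau}(z)-\m_{\rho^\tau}(z)\big| .
\]
Upper bounds involving an infinite $\eta_\tau$ are read as $+\infty$.

\begin{theorem}[Decay up to the cost of the noise]\label{main}
For all step sizes and noise levels, scheme \eqref{scheme} satisfies
\begin{equation}\label{step}
\F[\rho^{\tau+1}]\le\F[\rho^\tau]-s_\tau D_\tau+2\big(s_\tau\sqrt{LD_\tau}+\sqrt{\eta_\tau}\big)^2 .
\end{equation}
Suppose also that $s_\tau\le1/(2L)$ and $\lambda_\tau\F[\rho^\tau]\le D_\tau$ for all $\tau$, where $\lambda_\tau\ge0$. Set
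\[
a_i=\lambda_is_i(1-2Ls_i),\qquad r_i=2\eta_i+4s_i\sqrt{L\eta_iD_i}.
\]
Then
\begin{equation}\label{decay}
\F[\rho^{\tau+1}]\le\F[\rho^0]\exp\Big(-\sum_{i=0}^\tau a_i\Big)+\sum_{i=0}^\tau r_i\exp\Big(-\sum_{j=i+1}^\tau a_j\Big).
\end{equation}
Both statements remain true if each $\nu^\tau$ in \eqref{scheme} is replaced by an arbitrary distribution.
\end{theorem}

For $\lambda_\tau=\lambda\beta_\tau^2$, the hypothesis is \eqref{hyp}, and the first term of \eqref{decay} is exactly the right-hand side of \eqref{claim}. The restriction $s_\tau\le1/(2L)$ is also needed by the argument in \cite{Hua}, which multiplies \eqref{hyp} by $1-2Ls_\tau$.

The remainder can be bounded in terms of the noise level, and it cannot be reduced by more than a constant factor.

\begin{lemma}[Size of the remainder]\label{size}
Let $K=\sup|k|\in[0,\infty]$. For scheme \eqref{scheme},
\[
\eta_\tau\le\E\min\{L\beta_\tau^2|U|^2,\,2K\},
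\]
where $|U|$ is measured at $X\sim\rho^\tau$. Moreover, \eqref{decay} becomes false if each $r_i$ is replaced by $r_i/4$.
\end{lemma}

The truncation at $2K$ is useful because the metric blows up near singular covariances. For a bounded kernel and any fixed $\rho^\tau$, dominated convergence gives $\eta_\tau\to0$ as $\beta_\tau\to0$.

\begin{corollary}[Convergence guarantees]\label{cor}
Scheme \eqref{scheme} has the following properties.
\begin{enumerate}
\item[i)] If $\beta_\tau=0$ for all $\tau$, then $\F[\rho^{\tau+1}]-\F[\rho^\tau]\le-s_\tau(1-2Ls_\tau)D_\tau$. If also $s_\tau\le1/(4L)$ and $D_\tau\ge\lambda_\tau\|f_{\rho^\tau}\|_\HH^2$ for all $\tau$, then
\[
\F[\rho^{\tau+1}]\le\F[\rho^0]\exp\Big(-\sum_{i=0}^\tau s_i\lambda_i\Big).
\]
\item[ii)] Let $\theta\ge0$ and $L'=(1+\theta)^2L$. Suppose that \eqref{hyp} holds, and that $s_\tau\le1/(2L')$ and $\eta_\tau\le\theta^2Ls_\tau^2D_\tau$ for all $\tau$. Then \eqref{claim} holds with $L'$ in place of $L$.
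\item[iii)] Suppose that $\lambda_\tau\F[\rho^\tau]\le D_\tau$, $s_\tau\le1/(8L)$ and $0<s_\tau\lambda_\tau\le2$ for all $\tau$, and that $\sum_\tau s_\tau\lambda_\tau=\infty$. Then
\[
\limsup_{\tau\to\infty}\F[\rho^\tau]\le8\limsup_{\tau\to\infty}\frac{\eta_\tau}{s_\tau\lambda_\tau}.
\]
In particular, $\F[\rho^\tau]\to0$ if $\eta_\tau=o(s_\tau\lambda_\tau)$.
\end{enumerate}
\end{corollary}

Part i) gives Propositions~14 and~16(ii) of \cite{Hua}. The latter writes $D_\tau$ as the quadratic form of an operator on $\HH$, and assumes $s_\tau\le1/(4L)$ in its proof. Its further hypothesis $s_\tau\lambda_\tau<1$ is not needed. Part iii) is a noise floor of the kind familiar from stochastic gradient methods \cite{Bottou}.

\subsection{Noise in the Gradient Only}\label{sec:probe}

The stated purpose of \cite[Proposition~8]{Hua} is to extend \cite[Proposition~8]{Arbel} to $\Z$. Such an extension holds if the particle does not keep its random displacement.

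Given $X\sim\rho^\tau$, draw a tangent vector $N$ at $X$ with $\E|N|^2\le\beta_\tau^2$, in the range $I+H\succ0$ of \eqref{exp}. Let $W$ be the parallel transport of $\Phi^\tau(\exp_XN)$ back to $X$ along the geodesic $t\mapsto\exp_X(tN)$. In this subsection, set
\begin{equation}\label{scheme2}
\rho^{\tau+1}=\mathrm{Law}\big(\exp_X(s_\tau W)\big),\qquad D_\tau=\E|\Phi^\tau(\exp_XN)|^2 .
\end{equation}

\begin{proposition}[Decay without a remainder]\label{probe}
Suppose that $k$ is $C^1$, and that every $\varphi\in\HH$ is $C^2$ with Riemannian Hessian of operator norm at most $\Lambda\|\varphi\|_\HH$. Let scheme \eqref{scheme2} satisfy \eqref{hyp} with $\lambda>2\Lambda^2$, and put $\theta=\Lambda\sqrt{2/\lambda}$. If $2Ls_\tau\le1-\theta$ for all $\tau$, then
\[
\F[\rho^{\tau+1}]\le\F[\rho^0]\exp\Big(-\lambda\sum_{i=0}^\tau s_i(1-\theta-2Ls_i)\beta_i^2\Big).
\]
\end{proposition}

The idea of using the noise condition to absorb the error in the gradient is due to \cite{Arbel}. Lemma~\ref{descent} carries it over to $\Z$.

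\paragraph{Conclusions.}
Condition \eqref{hyp} controls the gain from a descent step, but not the loss caused by the preceding perturbation. Estimate \eqref{step} accounts for both under the original assumption on the kernel. Like the results they correct, our convergence guarantees are conditional: they assume a lower bound on the gradient along the trajectory.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:geom}}

\paragraph{For integrability and inequality \eqref{one}.}
Optimal maps between nondegenerate Gaussians are affine, with positive definite linear part \cite{Takatsu}. Hence any $z$ can be written as $\exp_{z_0}u$ with $|u|=d(z_0,z)$. Also $d(z,\exp_zu)\le|u|$ for every admissible $u$, by using the affine map with linear part $I+H$ as a coupling.

Applying \eqref{LG} at a fixed pair $z_0\ne w_0$ now gives $|k(z,w)|\le C\ell^2$, where $\ell=1+d(z_0,z)+d(w_0,w)$. Applying it at $(z,w)$, with $|u|\le\ell$ and $v=0$, gives $|\nabla^1k(z,w)|\le C'\ell$. If $k$ is bounded, using $|u|\le1$ bounds $\nabla^1k$ uniformly. In both cases the mean embeddings lie in $\HH$, and the gradients are square integrable.

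Integrating \eqref{LG} therefore gives \eqref{one} with $\int\nabla^1k(z,w)\,\nu(\dd w)$ in place of $\nabla\m_\nu(z)$. Since $\exp_z$ is a local diffeomorphism whose differential at $0$ is the identity, this inequality itself identifies the integral as $\nabla\m_\nu(z)$.

\paragraph{For Lemma~\ref{descent}.}
\begin{proof}
Let $(X',V')$ be an independent copy of $(X,V)$, and let $Y\sim\varrho$ be independent of both. Then
\[
\F[\nu]=\E\big[\tfrac12k(X,X')-k(X,Y)\big]+\tfrac12\|\m_\varrho\|_\HH^2 .
\]
Apply \eqref{LG} to the first kernel with displacements $(V,V')$, and to the second with $(V,0)$. By symmetry of $k$, the linear terms have total expectation $\E\langle\nabla f_\nu(X),V\rangle$. The errors contribute at most $(\frac12\cdot2L+L)\E|V|^2$.

On the event $X=X'$, the use of \eqref{LG} is justified in either of the stated cases. If $V$ is a function of $X$, then $V=V'$ there. If $k$ is $C^1$, then \eqref{LG} extends to all admissible pairs at $z=w$ by continuity.
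\end{proof}

\subsection{Proofs for Section~\ref{sec:schemes}}

\paragraph{For Proposition~\ref{counter}.}
\begin{proof}[Proof of i)]
The kernel has feature map $(\cos\xi,\sin\xi)$, so it is positive definite. If $u,v$ shift $\xi$ by $t,t'$, the left-hand side of \eqref{LG} is at most $\frac12(t-t')^2\le|u|^2+|v|^2$. Thus we may take $L=1$.

Fix a step and omit the index $\tau$. Suppose that the law of $\xi$ under $\rho$ is symmetric about $0$, and put $q=1-\E\cos\xi\in[0,2]$. Then $f_\rho=-q\cos\xi$ and $\F[\rho]=q^2/2$. The scheme acts on $\xi$ by
\[
\tilde\xi=\xi+\beta G,\qquad \xi^+=\tilde\xi-sq\sin\tilde\xi,
\]
where $G$ is an independent standard Gaussian. Symmetry is preserved, so these formulas apply at every step. For $\beta\le1$,
\begin{equation}\label{Dlow}
D=q^2\,\E\sin^2\tilde\xi=\frac{q^2}2\big(1-e^{-2\beta^2}\E\cos2\xi\big)\ge\frac{q^2}2\big(1-e^{-2\beta^2}\big)\ge\frac{\beta^2q^2}4 .
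\end{equation}
This is \eqref{hyp} with $\lambda=\frac12$.

Next, $|\sin(\xi^+/2)|\ge|\sin(\tilde\xi/2)|-\frac12sq|\sin\tilde\xi|\ge(1-sq)|\sin(\tilde\xi/2)|$, and $1-sq\ge\frac12$. Square this and use $1-\cos t=2\sin^2(t/2)$. The next value of $q$ satisfies
\begin{equation}\label{qlow}
q^+\ge(1-sq)^2\big(q+b(1-q)\big),\qquad b=1-e^{-\beta^2/2}\ge\beta^2/3\ge s/3 .
\end{equation}
If $q\ge\frac14$, both factors are at least $\frac14$, so $q^+\ge\frac1{16}$. If $q\le\frac14$, then $q+b(1-q)\ge q+s/4\ge(1+s)q$, so $q^+\ge(1-s/2)(1+s)q\ge q$. Initially $q=1$. By induction, $q\ge\frac1{16}$ and $\F\ge\frac1{512}$ at every step.
\end{proof}

\begin{proof}[Proof of ii)]
Put $\psi(z)=(x,\mu,(I+\Sigma)^{-1})$ and $k_0(z,w)=e^{-\|\psi(z)-\psi(w)\|_2^2}$, with the Frobenius norm on matrices. The Euclidean Gaussian kernel is characteristic \cite{Sri}, and $\psi$ is a homeomorphism onto its image. Hence $k_0$ is characteristic.

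We check that $k_0$ is Lipschitz-gradient. Along $t\mapsto\exp_z(tv)$ the covariance is $\Sigma_t=AA^\top$, where $A=(I+tH)\Sigma^{1/2}$. Here $\ddot A=0$, and $\dot A$ has Frobenius norm at most $|v|$. The matrix $R=(I+AA^\top)^{-1}$ is smooth for all real $t$, with
\[
\dot\Sigma_t=\dot AA^\top+A\dot A^\top,\qquad \dot R=-R\dot\Sigma_tR,\qquad \ddot R=2R\dot\Sigma_tR\dot\Sigma_tR-2R\dot A\dot A^\top R .
\]
The operator norms of $R$, $RA$ and $A^\top RA$ are at most $1$. The first two derivatives of $\psi$ along the curve are therefore bounded by $C|v|$ and $C|v|^2$, with $C$ absolute. The Gaussian kernel has bounded first and second derivatives, so Taylor's formula gives \eqref{LG} for $k_0$ with some constant. The same bounds show that $|\nabla^1k_0|$ is bounded.

Now take $k(z,w)=\cos(\xi(z)-\xi(w))+\varepsilon k_0(z,w)$. For small $\varepsilon>0$, this kernel is bounded, characteristic and Lipschitz-gradient with $L=2$. The reflection $\xi\mapsto-\xi$ preserves the metric, the kernel, the noise, the source and the target. Thus the iterates remain symmetric. With $q$ as in i), we have $q^2/2\le\F\le3$.

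The added term changes $\Phi^\tau$ by $O(\varepsilon)$, uniformly in $z$ and $\tau$. The steps remain admissible. Indeed, by \eqref{exp}, the matrix $H$ of a step is $-2s$ times the Euclidean $\Sigma$-gradient of $f_{\rho^\tau}$. This is $O(\varepsilon)$ because $\Sigma\mapsto(I+\Sigma)^{-1}$ is $1$-Lipschitz.

With $\beta=1$ and $s=\frac18$, estimates \eqref{qlow} and \eqref{Dlow} therefore give
\[
q^+\ge\tfrac14\cdot\tfrac13-O(\varepsilon),\qquad \sqrt D\ge q/2-O(\varepsilon).
\]
For small $\varepsilon$ we obtain $q\ge\frac1{16}$ and $\sqrt D\ge\frac1{64}$ at every step. Hence $\F\ge\frac1{512}$, while \eqref{hyp} holds with $\lambda=1/(3\cdot64^2)$.
\end{proof}

\paragraph{For Theorem~\ref{main}.}
\begin{proof}
Omit the index $\tau$, write $\rho^+$ for the next iterate, and put $h=\m_\nu-\m_\rho$. Thus $|h|\le\eta$.

\emph{Step 1: the loss.} Factoring a difference of squares gives
\[
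\F[\nu]-\F[\rho]=\tfrac12\langle h,\ \m_\nu+\m_\rho-2\m_\varrho\rangle_\HH=\int h\,\dd\big(\tfrac12\nu+\tfrac12\rho-\varrho\big)\le2\eta .
\]

\emph{Step 2: the gradient.} Applying \eqref{one} to $\nu$ and to $\rho$ gives
\[
\langle\nabla h(z),u\rangle\le2\eta+2L|u|^2
\]
for admissible $u$, and by density for all $u$. The choice $u=\nabla h(z)/(4L)$ yields $|\nabla h(z)|\le4\sqrt{L\eta}$.

\emph{Step 3: descent.} Apply Lemma~\ref{descent} at $\nu$ with $V=s\Phi(X)$. Since $\nabla f_\nu=-\Phi+\nabla h$, the first two steps and the Cauchy--Schwarz inequality give
\[
\F[\rho^+]\le\F[\rho]+2\eta-sD+4s\sqrt{L\eta D}+2Ls^2D .
\]
This is \eqref{step}.

Under the additional hypotheses, it follows that
\[
\F[\rho^{\tau+1}]\le(1-a_\tau)\F[\rho^\tau]+r_\tau\le e^{-a_\tau}\F[\rho^\tau]+r_\tau .
\]
Iterating, as in Polyak's argument \cite{Polyak}, gives \eqref{decay}. No property of the noise was used.
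\end{proof}

\paragraph{For Lemma~\ref{size}.}
\begin{proof}
Since $U$ and $-U$ have the same law,
\[
\m_\nu(w)-\m_\rho(w)=\E\big[\tfrac12k(\exp_X(\beta U),w)+\tfrac12k(\exp_X(-\beta U),w)-k(X,w)\big].
\]
The linear terms from \eqref{LG} cancel, so the integrand has absolute value at most $L\beta^2|U|^2$. Its absolute value is also at most $2K$. This proves the bound.

For the last claim, take the kernel and target of Proposition~\ref{counter}~i), a symmetric source with $q=\frac12$, and $\beta_0=1$. By \eqref{Dlow} we may use $\lambda_0=\frac12$. With $b=1-e^{-1/2}$, we have $\m_{\nu^0}-\m_{\rho^0}=-\frac b2\cos\xi$. Hence $\eta_0=b/2$ and
\[
\F[\nu^0]-\F[\rho^0]=\tfrac12\big(\tfrac12+\eta_0\big)^2-\tfrac18>\tfrac12\eta_0 .
\]
As $s_0\to0$, we have $\F[\rho^1]\to\F[\nu^0]$, $a_0\to0$ and $r_0/4\to\eta_0/2$. So the modified inequality fails at $\tau=0$ for small $s_0$.
\end{proof}

\paragraph{For Corollary~\ref{cor}.}
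\begin{proof}
In i), $\eta_\tau=0$, and the first assertion is \eqref{step}. Under the further hypotheses, $s_\tau(1-2Ls_\tau)D_\tau\ge s_\tau\lambda_\tau\F[\rho^\tau]$. Iterate using $1-t\le e^{-t}$.

In ii), \eqref{step} gives $\F[\rho^{\tau+1}]\le\F[\rho^\tau]-s_\tau(1-2L's_\tau)D_\tau$. Insert \eqref{hyp} and iterate in the same way.

In iii), put $c_\tau=s_\tau\lambda_\tau/2\in(0,1]$. The last term of \eqref{step} is at most $4Ls_\tau^2D_\tau+4\eta_\tau$, so
\[
\F[\rho^{\tau+1}]\le(1-c_\tau)\F[\rho^\tau]+4\eta_\tau .
\]
Let $C$ exceed the asserted bound. For large $\tau$ we have $4\eta_\tau\le Cc_\tau$, and hence
\[
(\F[\rho^{\tau+1}]-C)_+\le(1-c_\tau)(\F[\rho^\tau]-C)_+ .
\]
Since $\sum_\tau c_\tau=\infty$, these positive parts tend to zero.
\end{proof}

\paragraph{For Proposition~\ref{probe}.}
\begin{proof}
Parallel transport is an isometry, so $\E|W|^2=D_\tau$. Integrating the Hessian of $f_{\rho^\tau}$ along the geodesic gives $|W-\Phi^\tau(X)|\le\Lambda\|f_{\rho^\tau}\|_\HH|N|$. By \eqref{hyp},
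\[
\E|W-\Phi^\tau(X)|^2\le2\Lambda^2\beta_\tau^2\F[\rho^\tau]\le\theta^2D_\tau .
\]
The Cauchy--Schwarz inequality then gives $\E\langle\Phi^\tau(X),W\rangle\ge(1-\theta)D_\tau$. Lemma~\ref{descent} with $V=s_\tau W$ yields
\[
\F[\rho^{\tau+1}]\le\F[\rho^\tau]-s_\tau(1-\theta-2Ls_\tau)D_\tau .
\]
Insert \eqref{hyp} once more and iterate.
\end{proof}

\end{document}
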